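\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Group Testing on $s$-Uniform Hypergraphs Within $O(s)$ Tests of the Information Bound Takes Inverse-Ackermann Many Stages for Fixed $s\ge3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In group testing on a hypergraph $H=(V,E)$, an unknown edge has to be identified by tests, each of which reports whether a chosen set of vertices meets it. If all edges have size $s$, then $\log_2|E|+s$ fully adaptive tests are known to suffice. We ask how many stages of parallel tests such accuracy requires. For every $s$-uniform hypergraph we prove that there is a deterministic strategy with at most $\log_2|E|+12s+2$ tests in the worst case and at most $c(s)(\alpha(|E|)+1)$ stages, where $\alpha$ is the inverse Ackermann function. More generally, for any positive distribution $P$ on $E$, every edge $e$ can be found with at most $\log_2(1/P(e))+12s+2$ tests in as many stages. For fixed $s\ge3$ this order of growth is best possible: whatever additive constant is allowed, for large $M$ some $s$-uniform hypergraph with at most $M$ edges needs at least $\alpha(M)-4$ stages.
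\end{abstract}

\section{Introduction}

The task of group testing is to identify an unknown set of defects by testing pools of objects. A test is positive exactly when its pool contains a defect. The sets that may still be the set of defects form a hypergraph $H=(V,E)$. In the classical problem $E$ consists of all subsets of $[t]=\{1,\dots,t\}$ of size at most $s$. Other hypergraphs arise from prior knowledge or from earlier tests. Every strategy needs at least $\log_2|E|$ tests in the worst case. This is the \textit{information bound}.

A \textit{$p$-stage} strategy performs its tests in $p$ batches, and the pools of a batch may depend only on the outcomes of earlier batches. An \textit{adaptive} strategy has one test per batch, and a \textit{non-adaptive} one has a single batch. All strategies in this paper are deterministic and never err.

\subsection{Previous results}

General background can be found in \cite{DH}. D'yachkov, Vorobyev, Polyanskii and Shchukin \cite{DVPS} proposed to colour the hypergraph of remaining candidates so that the defects get different colours, and then to search the colours separately. They found $2$ defects with $2\log_2t(1+o(1))$ tests in $4$ stages, and $s$ defects with $(2s-1)\log_2t(1+o(1))$ tests in $2s-1$ stages. Vorobyev attained the information bound up to a factor $1+o(1)$ with $2$ stages for $s=2$ \cite{V2} and with $5$ stages for $s=3$ \cite{V3}. Randomized strategies that may fail do so in a constant number of stages for general $s$ \cite{DM}.

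For an arbitrary hypergraph with edges of size at most $s$, Triesch \cite{T} proved that $\lceil\log_2|E|\rceil+s-1$ adaptive tests suffice, extending Damaschke's theorem on graphs \cite{D}. This takes about $\log_2|E|$ stages. The strategies with at most three stages in \cite{GLS,DB} exceed the information bound by a factor depending on $s$. The closest result to ours is that of Vorobyev \cite{VN}, who finds an edge of any graph with $\log_2|E|(1+o(1))$ tests in $3$ stages.

\subsection{Summary of the results}

Write $f^{(k)}$ for the $k$-th iterate of $f$. For integers $x\ge1$ put
$$
A_0(x)=2x,\qquad A_{j+1}(x)=A_j^{(x)}(x),
$$
and define the inverse functions
\begin{align*}
\alpha_j(M)&=\min\{x\ge1: A_j(x)\ge M\},\\
\alpha(M)&=\min\{j\ge0: A_j(2)\ge M\}.
\end{align*}
For example, $\alpha_2(M)=O(\log^*M)$. Also, $\alpha(M)\le3$ unless $M$ exceeds a tower of $2048$ twos.

\begin{theorem}\label{up}
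For every $s\ge1$ there is a constant $c(s)$ with the following property. Let $H$ be an $s$-uniform hypergraph with $M$ edges, and let $P$ be a positive probability distribution on its edges.

(a) Some strategy with at most $c(s)(\alpha(M)+1)$ stages finds every edge $e$ with at most $\log_2(1/P(e))+12s+2$ tests.

(b) For every $j\ge0$, some strategy with at most $c(s)(j+1)$ stages finds every edge $e$ with at most $\log_2(1/P(e))+c(s)\alpha_j(M)$ tests.
\end{theorem}

For uniform $P$, part (a) gives $\log_2M+12s+2$ tests in the worst case. A term linear in $s$ is unavoidable even for adaptive strategies, since searching among the $s$-subsets of an $(s+1)$-set takes $s$ tests. It may seem that a better argument should replace $\alpha(M)$ by a constant. This is false.

\begin{theorem}\label{low}
For all integers $s\ge3$, $p\ge1$ and $K\ge4$ there is an $s$-uniform hypergraph with $|E|\le A_{p+3}(K)$ on which every $p$-stage strategy uses more than $\log_2|E|+K$ tests in the worst case.
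\end{theorem}

\begin{corollary}\label{main}
Fix $s\ge3$ and an integer $K\ge12s+2$. Let $p(M)$ be the least $p$ such that every $s$-uniform hypergraph with at most $M$ edges has a $p$-stage strategy with at most $\log_2|E|+K$ tests. Then, for all large $M$,
$$
\alpha(M)-4\le p(M)\le c(s)(\alpha(M)+1).
$$
\end{corollary}

The constant $c(s)$ is large, and we do not determine its true growth. One family of pools is obtained by random choice, so the strategies are not explicit. Theorem~\ref{low} says nothing about graphs or about the classical problem. In particular, we do not determine the least number of stages in the classical problem.

Several ingredients have earlier sources. Good colourings and the layer-by-layer search in Lemma~\ref{rough} follow \cite{DVPS}. Grouping vertices by degree is used in \cite{VN}. Ackermann-type recursions are familiar from unbounded searching \cite{RS} and range queries \cite{AS}. Lemma~\ref{lex} is a bound of a standard kind, cf.\ \cite{FFSS}.

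Notation is fixed in Section~\ref{Pre}. Section~\ref{Hyp} gives a procedure that either finds a good colouring or gets ahead of the information bound. Section~\ref{One} treats the search inside one colour. Theorem~\ref{up} is proved in Section~\ref{All}, and Theorem~\ref{low} in Section~\ref{Low}. Section~\ref{Cla} returns to the classical problem.

\section{Preliminaries}\label{Pre}

From now on logarithms are binary, and $h$ is the binary entropy function. The value $A_j(x)$ is at least $2x$, increases with $x$, and does not decrease with $j$.

Every edge has a positive weight $w(e)$, and $w(F)$ is the total weight of a family $F$. At any moment of the search, $F$ denotes the family of edges consistent with all outcomes so far. The \textit{degree} of a vertex is
$$
d(v)=w(\{e\in F: v\in e\})/w(F).
$$
If all edges have size at most $s$, the degrees sum to at most $s$. Hence
\begin{equation}\label{few}
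|\{v: d(v)\ge s2^{-a}\}|\le2^a .
\end{equation}

Suppose that a procedure starts from $F$, makes $T$ tests and ends with $F'$. Its \textit{loss} is
$$
T+\log\bigl(w(F')/w(F)\bigr).
$$
A loss can be negative, and all our bounds on losses hold for every outcome. Losses of consecutive procedures add up. If $w=P$, then a complete search with total loss $\ell$ that ends at the edge $e$ has used $\log(1/P(e))+\ell$ tests.

Once a defect is found, we delete it from all edges of $F$ and never test it again. An $s$-uniform family is \textit{separated} if we know $s$ disjoint sets, each of which meets every edge. Every edge then has exactly one vertex in each set, so the sets form a good colouring in the sense of \cite{DVPS}.

We use three standard facts.
\begin{enumerate}
\item Up to $s$ defects among $2^b$ objects can be identified in one stage with $2(s+1)^2b$ tests, by a superimposed code \cite{KS}. Indeed, put each object into each pool independently with probability $1/(s+1)$. A pool contains a given object and avoids $s$ given others with probability at least $1/(\mathrm e(s+1))$. A union bound over at most $2^{b(s+1)}$ choices finishes the proof.
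\item For positive probabilities $p_1,\dots,p_k$, an unknown index $i$ can be found by at most $\min(k-1,\log(1/p_i)+2)$ adaptive questions of the form ``is $i\le i_0$?'' \cite{GM}.
\item Let $X$ be a sum of independent indicators with mean $\mu$. Then $\Pr(X\le\mu/2)\le\exp(-\mu/8)$. If $\mu,\lambda\le\mu_0$, then $\Pr(|X-\mu|\ge\lambda)\le2\exp(-\lambda^2/(3\mu_0))$.
\end{enumerate}

\section{Hypergraph approach to separating defects}\label{Hyp}

When no vertex is heavy, we can either separate the defects with a loss of $s+1$ or make the loss very negative.

\begin{lemma}\label{sep}
For every $s\ge2$ there are integers $R$ and $\Lambda\ge3s$ with the following property. Let $y\ge1$ be an integer, and let $F$ be $s$-uniform with $w(F)\le W$. Suppose that the edges through any one vertex have total weight at most $sW2^{-\Lambda y}$. Then there is a procedure with at most $R+s$ stages and $T\le\Lambda y/3$ tests whose final family $F'$ satisfies one of the following:

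(i) $F'$ is separated and $T+\log(w(F')/W)\le s+1$;

(ii) $T+\log(w(F')/W)\le-3y$.
\end{lemma}

\begin{IEEEproof}
\textbf{One layer.}
Let $\xi_1,\dots,\xi_s$ be independent uniform points of the circle $\mathbb R/\mathbb Z$. An arc is \textit{hit} if it contains one of them. We construct arcs $B_1,\dots,B_R$ and indices $0=r_0<r_1<\dots<r_s=R$ such that:
\begin{itemize}
\item the arcs $C_j=B_{r_j}$, $j\in[s]$, are disjoint and have positive length;
\item $B_r\supseteq C_j$ for $r_{j-1}<r\le r_j$;
\item $\Pr(B_1,\dots,B_r\text{ are all hit})=2^{-r}$ for every $r$.
\end{itemize}

Suppose that the arcs up to index $r_{j-1}$ are chosen. They are all hit exactly when $C_1,\dots,C_{j-1}$ are hit. Call this event $G_{j-1}$. For $0\le\tau\le1$ let $I(\tau)$ be the half-open arc of length $\tau$ starting at $(j-1)/s$, and put
$$
\varphi(\tau)=\Pr(I(\tau)\text{ is hit}\mid G_{j-1}).
$$
This function is continuous and non-decreasing, with $\varphi(0)=0$ and $\varphi(1)=1$. Also $\varphi(1/s)>0$, because $s-1$ points suffice to produce $G_{j-1}$. Choose $k\ge1$ with $2^{-k}\le\varphi(1/s)$. For $i\in[k]$ let $\tau_i$ be the least solution of $\varphi(\tau)=2^{-i}$. Put $B_{r_{j-1}+i}=I(\tau_i)$ and $r_j=r_{j-1}+k$. The new arcs are nested and $0<\tau_k\le1/s$, so all three properties hold.

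The numbers $q_j=\Pr(\xi_1\in C_j\mid G_{j-1})$ are positive for the same reason. Put
$$
\theta=\tfrac12\min_jq_j,\quad m_0=\lceil4(s+4)\theta^{-s}\rceil,\quad \Lambda=5Rm_0+3s .
$$

\textbf{The procedure.}
We use $m=m_0y$ layers. In each layer $l\in[m]$, every vertex $v$ has a point $\xi_v(l)$ of the circle. At the start all layers are \textit{alive}. For $j=1,\dots,s$ we do the following.

First, let $J$ be the set of living layers. In a separate stage, test the single \textit{control pool}
$$
\bigl\{v:\ \xi_v(l)\in C_j\text{ for at least }\theta|J|\text{ layers }l\in J\bigr\}.
$$
If it is negative, stop.

Otherwise, make one stage for each $r=r_{j-1}+1,\dots,r_j$. In it, test the pool $\{v:\xi_v(l)\in B_r\}$ for every living layer $l$. We call these tests \textit{ordinary}. A layer dies when its test is negative.

There are at most $R+s$ stages and at most $Rm+s\le\Lambda y/3$ tests. If the $j$-th control pool is positive, some defect has its point in $C_j$ in at least $\theta|J|$ living layers, and all these layers survive step $j$. Hence $|J|\ge\theta^{j-1}m$ at the $j$-th control test. If all control tests are positive, some layer $l$ survives to the end. The $s$ disjoint pools $\{v:\xi_v(l)\in C_j\}$ are then all positive, so $F'$ is separated.

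\textbf{Choice of the points.}
Choose all $\xi_v(l)$ independently and uniformly. A \textit{record} $\pi$ is a complete sequence of outcomes of the procedure. There are at most $2^{Rm+s}$ records. Let $N=N(\pi)\le Rm$ be the number of ordinary tests in $\pi$, so that $T\le N+s$.

Fix an edge $e$ and a record $\pi$. If a layer is tested $r$ times in $\pi$, then $e$ gives the prescribed outcomes in this layer with probability $2^{-r}$. This holds whether the last of them is positive or negative. The layers are independent, so $e$ gives all prescribed ordinary outcomes with probability $2^{-N}$.

Suppose that $\pi$ ends with a negative $j$-th control test, and fix $v\in e$. Conditionally on the ordinary outcomes, the events $\xi_v(l)\in C_j$, $l\in J$, are independent and have probability $q_j\ge2\theta$. So $v$ misses the control pool with conditional probability at most
$$
\exp(-q_j|J|/8)\le\exp(-\theta^sm/4)\le2^{-(s+4)y}.
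$$
Put $\beta_\pi=2^{-N-(s+4)y}$ for such records, and $\beta_\pi=2^{-N}$ for the others. In both cases $e$ produces $\pi$ with probability at most $\beta_\pi$. Also $\beta_\pi\ge2^{-2Rm}$.

Let $X_\pi$ be the weight of the edges of $F$ that produce $\pi$. Then $\mathbb EX_\pi\le W\beta_\pi$. The record of an edge depends only on the points of its own vertices, so disjoint edges have independent records. Therefore
$$
\operatorname{Var}X_\pi\le\sum_{e\cap e'\ne\emptyset}w(e)w(e')\le s^2W^22^{-\Lambda y}.
$$
By Chebyshev's inequality, the probability that $X_\pi>2W\beta_\pi$ for some $\pi$ is at most
$$
2^{Rm+s}\cdot s^22^{-\Lambda y}\cdot2^{4Rm}=s^22^{s-3sy}<1 .
$$
Fix points for which this does not happen. If all control tests are positive, we obtain (i). Otherwise
$$
T+\log(w(F')/W)\le s+1-(s+4)y\le-3y,
$$
which is (ii).
\end{IEEEproof}

\section{Optimal searching in one colour}\label{One}

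Inside one colour, tests can ask arbitrary binary questions about the defect. The difficulty is that we do not know in advance how many questions we may ask.

\begin{lemma}\label{one}
Suppose that $|F|\le M$ and that a known set $Q$ contains exactly one vertex of every edge of $F$. Let $x\ge10$ and $j\ge0$ be integers with $A_j(x)\ge M$. Then the defect in $Q$ can be found in at most $j+2$ stages with loss at most $x+1$.
\end{lemma}

\begin{IEEEproof}
We first prove the following claim by induction on $j$. \textit{Let $x\ge10$, and let integers $\ell(v)$, $v\in Q$, satisfy
$$
x\le\ell(v)\le A_j(x),\qquad\sum_{v\in Q}2^{-\ell(v)}\le1-1/x .
$$
Then the defect $v$ can be found with at most $\ell(v)$ tests in at most $j+2$ stages.}

Put $\ell'(v)=\ell(v)-x$. For each $r=0,\dots,4x-1$, the vertices with $\ell'(v)=r$ form a \textit{short} class. If $j=0$, there are no other vertices. If $j\ge1$, put $y_0=4x$ and $y_i=A_{j-1}(y_{i-1})$. For $i\in[x]$, the vertices with $y_{i-1}\le\ell'(v)<y_i$ form the $i$-th \textit{long} class. Since $y_x\ge A_j(x)$, every vertex lies in one of these at most $5x$ classes.

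We split each class into boxes. The \textit{load} of a box is the sum of $2^{-\ell'(v)}$ over its vertices. A short class is split into boxes of $2^r$ vertices, which have load $1$, and at most one smaller box. The $i$-th long class is split greedily into boxes of load at most $1-1/y_{i-1}$. All of them but one have load at least
$$
1-1/y_{i-1}-2^{-y_{i-1}}\ge1-1/(2x).
$$
The total load is at most $2^x(1-1/x)$. So the number of boxes is at most
$$
2^x\frac{1-1/x}{1-1/(2x)}+5x\le2^x\Bigl(1-\frac1{2x}\Bigr)+5x\le2^x,
$$
where we used $2^x\ge10x^2$.

One stage of $x$ tests now identifies the box containing the defect. In a short class, one more stage of $r=\ell'(v)$ tests finishes the search. In the $i$-th long class, apply the induction hypothesis to the box, with the lengths $\ell'$ and with $y_{i-1}$ in place of $x$. The claim follows.

To deduce the lemma, discard the vertices of degree $0$, so that $|Q|\le M$. Put
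$$
\ell(v)=x+\min\bigl(\lceil\log(1/d(v))\rceil,\lceil\log M\rceil\bigr).
$$
The degrees in $Q$ sum to $1$, so $\sum2^{-\ell(v)}\le2^{1-x}\le1-1/x$. If $\lceil\log M\rceil\le x$, then $\ell(v)\le2x$. Otherwise $M>2^{10}$ and $\ell(v)\le2\lceil\log M\rceil\le M$. In both cases $\ell(v)\le A_j(x)$, and the claim applies. The loss is at most $\ell(v)+\log d(v)\le x+1$.
\end{IEEEproof}

\section{Searching of $s$ defects}\label{All}

We begin with a rough procedure that needs no colouring.

\begin{lemma}\label{rough}
Let $k,b\ge1$ be integers. Suppose that all edges of $F$ have size at most $s$ and meet a known set $Q$ with $|Q|\le2^{kb}$. Then a defect can be found in at most $3k+1$ stages with loss at most $2k+2(s+1)^3b$.
\end{lemma}

\begin{IEEEproof}
In the first stage, test the sets
$$
Q_i=\{v\in Q:d(v)\ge s2^{-ib}\},\qquad1\le i<k,
$$
and put $Q_k=Q$. Let $i$ be least such that $Q_i$ contains a defect. Then $|Q_i|\le2^{ib}$ by \eqref{few} or by assumption. Every defect in $Q_i$ has $d(v)\le s2^{-(i-1)b}$, where degrees refer to the initial family.

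Name the vertices of $Q_i$ by distinct words of length $i$ over the alphabet $\{0,1\}^b$. We keep a set $S$ containing a defect, initially $Q_i$, and treat the $i$ positions in turn.

For a given position, make $b$ tests in one stage, the $r$-th pool being the vertices of $S$ whose symbol has $1$ in bit $r$. The outcome $\sigma$ is the disjunction of the symbols of the defects in $S$. In the next stage, test the vertices of $S$ whose symbol differs from $\sigma$. If this test is negative, remove them from $S$. If it is positive, the defects in $S$ have at least two different symbols. In that case, identify their symbols in a third stage by Fact~1, and keep in $S$ only the vertices with one chosen symbol among these. This decreases the number of defects in $S$, so it happens at most $s-1$ times.

In the end $S$ consists of one defect. The loss is at most
$$
k+i(b+1)+2(s-1)(s+1)^2b+\log s-(i-1)b,
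$$
which does not exceed $2k+2(s+1)^3b$.
\end{IEEEproof}

For $s\ge2$ take $R$ and $\Lambda$ from Lemma~\ref{sep}, and put
$$
k_0=16(s+1)^3\Lambda,\qquad x_0=4k_0 .
$$
The next lemma locates the largest degree of a defect. The smaller this degree is known to be, the more Lemma~\ref{sep} gains, and the more tests we can spend on locating it further.

\begin{lemma}\label{rec}
Let $F$ be $s$-uniform, $s\ge2$, and let $x\ge x_0$ and $j\ge0$ be integers. Suppose that all edges meet a known set $Q$ with $|Q|\le2^{\Lambda A_j(x)}$. Then in at most $j(R+s+1)+3k_0+1$ stages we can either find a defect with loss at most $3x$, or separate the family with loss at most $3x+s+1$.
\end{lemma}

\begin{IEEEproof}
For $j=0$ apply Lemma~\ref{rough} with $k=k_0$ and $b=\lceil x/(8(s+1)^3)\rceil$. Then $kb\ge2\Lambda x$, and a defect is found with loss at most
\begin{equation}\label{base}
2k_0+x/4+2(s+1)^3\le x .
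\end{equation}

Now we pass from $j$ to $j+1$. Put $W=w(F)$, $y_0=x$ and $y_i=A_j(y_{i-1})$, so that $y_x=A_{j+1}(x)$. In one stage, test the $x+1\le2x$ sets
$$
D_i=\{v:d(v)\ge s2^{-\Lambda y_i}\},\qquad0\le i\le x,
$$
and put $D_{x+1}=Q$. Let $i$ be least such that $D_i$ contains a defect.

If $i=0$, then $|D_0|\le2^{\Lambda x}$. By \eqref{base} we find a defect with total loss at most $3x$.

If $i\ge1$, put $y=y_{i-1}\ge x_0$. All remaining edges avoid $D_{i-1}$, so Lemma~\ref{sep} applies with these $W$ and $y$. In case (i) the family is separated with total loss at most $2x+s+1$. In case (ii) the total loss so far is at most $2x-3y$. All remaining edges meet $D_i$, and $|D_i|\le2^{\Lambda A_j(y)}$. This follows from \eqref{few} if $i\le x$, and from the assumption on $Q$ if $i=x+1$. Apply the induction hypothesis with $y$ in place of $x$. It finds a defect with total loss at most $2x$, or separates the family with total loss at most $2x+s+1$.
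\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{up}]
Take $w=P$. Let $s'$ be the number of defects not yet found. The constants $\Lambda$ and $x_0$ below are those for $s'$. A $1$-uniform family is already separated.

(a) Put $j=\alpha(M)$, so that $A_j(x)\ge M$ for all $x\ge2$.

\textbf{Before separation.}
While $s'\ge2$ and the family is not separated, test the set $D=\{v:d(v)\ge s'2^{-\Lambda x_0}\}$. It has at most $2^{\Lambda x_0}$ vertices.

If $D$ is positive, order its vertices as $v_1,v_2,\dots$. A test of $\{v_1,\dots,v_i\}$ tells whether the first defect in $D$ has index at most $i$. Apply Fact~2 to the conditional distribution of this index, omitting indices of probability $0$. We find a defect in at most $2^{\Lambda x_0}$ stages. The loss, including the test of $D$, is at most $3$.

If $D$ is negative, apply Lemma~\ref{sep} with $y=x_0$ and with $W$ equal to the weight before the test of $D$. In case (i) the family is separated with loss at most $s'+2$. In case (ii) the loss is at most $1-3x_0$. We then apply Lemma~\ref{rec} with $x=x_0$, taking for $Q$ the union of all remaining edges. This is allowed because $|Q|\le s'M\le2^{\Lambda M}$. Altogether we find a defect with loss at most $1$, or separate the family with loss at most $s'+2$.

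\textbf{After separation.}
Apply Lemma~\ref{one} with $x=10$ to the $s'$ colours in turn. Each application has loss at most $11$.

The total loss is at most
$$
3(s-s')+(s'+2)+11s'\le12s+2 .
$$
We have used at most $s+1$ steps, each with $O_s(j+1)$ stages.

(b) Let $x$ be the maximum of $10$, $\alpha_j(M)$ and the constants $x_0$ for $2\le s'\le s$. Apply Lemma~\ref{rec} with this $x$ and the same $Q$ until the family is separated. Then apply Lemma~\ref{one} with this $x$ to each colour. There are $O_s(j+1)$ stages, and the total loss is at most $3x(s+1)+s+1=O_s(\alpha_j(M))$.
\end{IEEEproof}

\section{Lower bound on the number of stages}\label{Low}

It suffices to prove Theorem~\ref{low} for $s=3$. For larger $s$, add the same $s-3$ new vertices to every edge. Tests containing them are always positive and can be omitted.

\textbf{The hypergraph.}
Put
$$
L=A_{p+2}^{(2)}(K),\qquad a_i=1000^i,\qquad n=15a_L .
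$$
The hypergraph is the disjoint union of components $H_i$, $K\le i\le L$. Fix $i$ and write $a=a_i$. The vertices of $H_i$ form two disjoint sets $U$ and $Z$, with
$$
|U|=2^{a+1},\qquad|Z|=z=2^{n-9a}\ge2^{6a}.
$$
Take a graph $G$ on $Z$ in which every $S\subseteq Z$ spans a number $g(S)$ of edges satisfying
\begin{equation}\label{mix}
\bigl|g(S)-2^{6a}|S|^2/(2z)\bigr|\le3\cdot2^{3a}z .
\end{equation}
To see that $G$ exists, include each pair independently with probability $2^{6a}/z$. The mean of $g(S)$ is within $z$ of $2^{6a}|S|^2/(2z)$. By Fact~3 with $\mu_0=2^{6a}z/2$ and $\lambda=2\cdot2^{3a}z$, a given $S$ violates \eqref{mix} with probability at most $2\exp(-8z/3)<2^{-z}$.

The component $H_i$ has two kinds of edges:
\begin{itemize}
\item one vertex of $U$ together with an edge of $G$;
\item two vertices of $U$ together with one vertex of $Z$.
\end{itemize}
It has at most $2^{8a}z=2^{n-a}$ edges. Hence $|E|\le2^n$.

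For $i\ge4$ we have
\begin{equation}\label{tower}
2^{a_{i+1}}<2^{2^{2^{2^i}}}\le A_2(i).
\end{equation}
Therefore $|E|\le2^{a_{L+1}}<A_2(L)\le A_{p+2}^{(3)}(K)\le A_{p+3}(K)$, as required.

Assume, for a contradiction, that some $p$-stage strategy always uses at most $n+K$ tests. View it as a rooted tree. An inner node carries the pools of one stage, and its children correspond to the possible outcomes. The root has depth $0$, so inner nodes have depth at most $p-1$.

\begin{lemma}\label{short}
In a component with parameter $a$, let $u,u'\in U$ be distinct, and let $Z'\subseteq Z$ have $|Z'|\ge2^{-a}z$. Suppose that all edges contained in $\{u,u'\}\cup Z'$ lead to the same node. Then this node is inner and carries at most $800a$ tests.
\end{lemma}

\begin{IEEEproof}
Let $F_1$ consist of the edges formed by $u$ and an edge of $G$ inside $Z'$. Let $F_2$ consist of the edges $\{u,u',v\}$ with $v\in Z'$. Put $\gamma=2^{6a}|Z'|^2/(2z)\ge2^{4a-1}z$. The error in \eqref{mix} is at most $0.01\gamma$. So $|F_1|\ge0.99\gamma$, and both families have at least $2^{-a}z=2^{n-10a}$ edges. In particular, the node is inner. Let it carry $N$ tests.

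We claim that each of these tests has entropy at most $h(0.4)<0.972$ on a uniformly random edge of $F_1$ or on a uniformly random edge of $F_2$. If the pool contains $u$ or $u'$, its outcome on $F_2$ is constant. Otherwise, let $\rho$ be the fraction of $Z'$ outside the pool. On $F_2$ the test is negative with probability $\rho$, which settles the case $\rho\ge0.6$. If $\rho<0.6$, then by \eqref{mix} the test is negative on $F_1$ with probability at most $(\rho^2+0.01)/0.99<0.4$. The claim follows.

By subadditivity, the entropies of the outcome vector on $F_1$ and on $F_2$ sum to at most $1.972N$. So one of them is at most $0.986N$, and some outcome is shared by at least $2^{n-10a-0.986N}$ edges. The information bound for these edges gives
$$
N+(n-10a-0.986N)\le n+K .
$$
Since $K\le a$, we obtain $N\le11a/0.014<800a$.
\end{IEEEproof}

\begin{lemma}\label{lex}
Let $x\ge2$, and let $\mathbf c(x),\mathbf c(x+1),\dots,\mathbf c(y)$ be vectors of $k\ge0$ non-negative integers, strictly decreasing in lexicographic order. If all entries of each $\mathbf c(i)$ are less than $A_2(i)$, then $y<A_{k+3}^{(2)}(x)$.
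\end{lemma}

\begin{IEEEproof}
For $k=0$ we have $y=x$. For vectors of length $k+1$, split the sequence into maximal runs with equal first entry. There are at most $A_2(x)$ runs. By induction, a run starting at $i$ ends before $A_{k+3}^{(2)}(i)$. Hence
$$
y<A_{k+3}^{(2A_2(x))}(x)\le A_{k+4}(2A_2(x))\le A_{k+4}^{(2)}(x).
$$
The last step uses $2A_2(x)\le A_2^{(2)}(x)\le A_3(x)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{low}]
For $i=K,\dots,L$ in turn, we mark a new inner node $\nu_i$ that carries at most $800a_i$ tests.

Start at the root with the sets $U'=U$ and $Z'=Z$ of $H_i$. Suppose that the current node is marked and carries $N$ tests. Replace each of $U'$ and $Z'$ by a largest subset whose vertices all lie in the same pools of this node. Each set keeps at least a fraction $2^{-N}$ of its vertices. Every edge inside $U'\cup Z'$ meets both sets, so all such edges give the same outcome. Move to the corresponding child, and stop at the first unmarked node.

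The marked nodes carry at most $800\sum_{i'<i}a_{i'}\le a_i$ tests in total. So $|U'|\ge2$ and $|Z'|\ge2^{-a_i}z$ throughout the walk. By Lemma~\ref{short}, the node where we stop is inner and carries at most $800a_i$ tests. Mark it as $\nu_i$.

After $\nu_i$ is marked, let $c_r(i)$ be the number of unmarked nodes of depth $r$ whose parent is marked. Put $\mathbf c(i)=(c_1(i),\dots,c_{p-1}(i))$. By \eqref{tower}, every entry is at most
$$
\sum_{i'=K}^{i}2^{800a_{i'}}\le2^{a_{i+1}}<A_2(i).
$$
For $i>K$, the node $\nu_i$ has a marked parent and some depth $r$ with $1\le r\le p-1$. Marking it decreases $c_r$ by one and leaves $c_1,\dots,c_{r-1}$ unchanged. So the vectors $\mathbf c(i)$ strictly decrease in lexicographic order. Lemma~\ref{lex} gives $L<A_{p+2}^{(2)}(K)$, a contradiction. Thus every $p$-stage strategy uses more than $n+K\ge\log|E|+K$ tests on some edge.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{main}]
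The upper bound is Theorem~\ref{up}(a) with uniform $P$. For $p=p(M)$, Theorem~\ref{low} gives $M<A_{p+3}(K)$. Hence $p\to\infty$ as $M\to\infty$, and $A_{p+3}(2)\ge K$ for large $M$. Then
$$
M<A_{p+3}(A_{p+3}(2))=A_{p+4}(2),
$$
so $\alpha(M)\le p+4$.
\end{IEEEproof}

\section{At most $s$ defects among $t$ objects}\label{Cla}

The hypergraph of the classical problem is not uniform, but its smaller edges are few. So the same tools apply in the setting of \cite{DVPS}.

\begin{corollary}
For every fixed $s\ge2$, up to $s$ defects among $t$ objects can be found with at most $s\log t+O(\log^*t)$ tests, in a number of stages that depends only on $s$.
\end{corollary}

\begin{IEEEproof}
Let $t$ be large and give every set weight $1$. Put $W=\binom ts$ and $y=\lfloor(\log t)/\Lambda\rfloor$. Every object lies in $sW/t\le sW2^{-\Lambda y}$ sets of size $s$. Run the procedure of Lemma~\ref{sep} designed for these sets.

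If all control tests are positive, there are exactly $s$ defects and they are separated. Lemma~\ref{one} with $j=2$ finds them with loss $O(\log^*t)$.

Otherwise, at most $W2^{-T-3y}$ sets of size $s$ remain. There are $O(W/t)$ smaller sets, and $T+3y\le\Lambda y\le\log t$. So $O(W2^{-T-3y})$ candidates remain in all. Now repeat the following at most $s$ times. Test the set of all objects not yet found, and if it is positive, find a defect by Lemma~\ref{rough} with $b=\lceil(\log t)/k\rceil$. The total loss of these steps is at most $s(1+2k+2(s+1)^3b)$. This is at most $y$ if $k$ is a large enough constant depending on $s$. In this case we use at most $\log W-2y+O(1)$ tests.
\end{IEEEproof}

\end{document}
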